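\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bP}{\boldsymbol\Phi}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathfrak e}

\title{Which traveling wave does a neural network select?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A traveling wave and its speed can be computed by minimizing a residual loss, on a long interval, over a neural network and a free parameter. Cho, Hwang and Son, who proposed this method, asked which wave it returns when there is a continuum of speeds. We prove that minimization selects the waves whose slower tail decays fastest. For Fisher's equation with the original architecture, the loss tends to zero exponentially while the speed tends to $2/\sqrt3$, a speed at which no nonnegative wave exists. If the output is confined to the physical range, the speed tends to the minimal speed for every irreducible cooperative monostable system, pulled or pushed. For scalar equations with this range we determine the truncation error, and we show that stationary points with small loss and bounded speed select the same speed as minimizers. For the monostable Lotka--Volterra competition model we find the selected speed for all parameters. It can exceed the minimal speed by an arbitrarily large factor.
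\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Cho, Hwang and Son \cite{CHS} represent a wave profile by a neural network and its speed by a trainable parameter. Their loss measures the residual on $[-a,a]$, the mismatch at the end points, and a phase condition. In all their examples the wave is unique. They close by asking which wave is obtained when many speeds are possible, and by asking for an analysis of the truncation error.

Nonuniqueness is the rule for fronts that invade an unstable state. Their speeds fill a half-line $[c_*,\infty)$, and the number one wants is the minimal speed $c_*$. Every one of these waves has a loss that is exponentially small in $a$. Hence no estimate of the form ``small loss implies small distance to a wave'' can tell them apart.

We show that the exponential order of the loss decides between them. The main results are the following.
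\begin{enumerate}
\item For a general second order profile system, a limit of near-minimizers maximizes the smaller of its two decay exponents (Theorem \ref{principle}).
\item For $u_t=u_{xx}+u(1-u)$, with the loss and the output layer of \cite{CHS}, the speeds converge to $2/\sqrt3$, although $c_*=2$ (Corollary \ref{fisher}).
\item If the range of the output layer is the physical one, the speeds converge to $c_*$ for all scalar monostable equations and all irreducible cooperative monostable systems (Theorems \ref{scalar} and \ref{coop}). No KPP condition is needed.
\item In the scalar case with the physical range, the error in the speed is asymptotic to an explicit multiple of $a^{-2}$ for pulled fronts, and is exponentially small for pushed fronts (Theorem \ref{sharp}). The selection extends from minimizers to stationary points (Theorem \ref{stationary}).
\item For Lotka--Volterra competition even the physical range may fail to give $c_*$. Theorem \ref{LV} says exactly when, and gives the speed obtained instead.
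\end{enumerate}

\subsection{Related Works}
The truncation of isolated connecting orbits is classical; see Beyn \cite{Beyn}. For invasion fronts, earlier work concerns exact solutions of truncated boundary value problems. Berestycki and Nirenberg \cite{BN} construct fronts from such problems. Avery, Dedina, Smith and Scheel \cite{ADSS} find speed errors of order $a^{-2}$ for pulled fronts and exponentially small errors for pushed ones. Avery, Holzer and Scheel \cite{AHS} remove the algebraic error by a far-field ansatz. Theodorakis and Leontidis \cite{TL} propose a finite interval selection rule, and a balance of two decay rates appears in their piecewise linear example. Bramburger and Goluskin \cite{BG} bound $c_*$ by polynomial optimization. In our problem neither the equation nor the boundary conditions are satisfied exactly, and the two errors compete.

Esteve-Yag\"ue, Tsai and Osher \cite{ETO} study when critical points of residual losses solve the equation. Li and Zhang \cite{LZh} examine selection numerically for internal solitary waves. We know of no earlier theorem that identifies the wave selected by a residual loss.

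Our principle is a two-sided relative of the idea that the steepest front is the one observed (see \cite{vS}). The mechanism behind Theorem \ref{sharp}, an oscillating tail cut at its first zero, is that of Brunet and Derrida \cite{BD}, made rigorous for reaction cut-offs in \cite{DPK}. Here no cut-off is prescribed, and its level is an outcome of the minimization. The facts on decay rates used in Sections \ref{sec4} and \ref{sec5} are of a known type (see \cite[Appendix A]{GL}); we prove the versions we need.

\subsection{Outline of the paper}
Section \ref{sec2} describes the method and proves the selection principle. Section \ref{sec3} treats scalar equations, Section \ref{sec4} cooperative systems, and Section \ref{sec5} the competition model. Section \ref{sec6} discusses the scope of the results.

\section{Methodology}\label{sec2}
Consider a profile system for $U:\R\to\R^N$,
\begin{equation}\label{profile}
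DU''+\mathcal G(U,U',s)=0,\qquad U(\pm\infty)=U_\pm .
\end{equation}
Here $D$ is an invertible matrix, $\mathcal G$ is smooth, $\mathcal G(U_\pm,0,s)=0$, and the first components of $U_\pm$ differ. Their mean is denoted by $\bar u$. Bold letters denote phase space vectors: $\bU=(U,U')$, $\bP=(\Phi,\Phi')$, $\bU_\pm=(U_\pm,0)$. Positive constants $c,C,\delta$ may change from line to line and do not depend on $a$.

\subsection{Neural Network Model}
Fix a compact box $K\subset\R^N$ with nonempty interior that contains $U_\pm$. Each component of $U$ is a $\tanh$ network followed by a sigmoid, which is rescaled so that the possible outputs fill the interior of $K$. For end states $0$ and $1$, the choice in \cite{CHS} is $[-1,2]$. We call $[0,1]$ the \emph{physical range}.

We work on $I_a=[-\theta a,a]$ with $\theta>0$ fixed; in \cite{CHS}, $\theta=1$. The networks are dense in
\[
\mathcal A_a=\{U\in H^2(I_a):U(I_a)\subset K\}.
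\]
To see this, contract $U$ slightly toward the center of $K$, smooth it, invert the sigmoid, and use the density of $\tanh$ networks in $C^2(I_a)$ \cite{Li}.

\subsection{Loss functions}
With $R=DU''+\mathcal G(U,U',s)$, the total loss is
\[
J_a(U,s)=\int_{I_a}|R|^2dz+|\bU(-\theta a)-\bU_-|^2+|\bU(a)-\bU_+|^2+(U_1(0)-\bar u)^2 .
\]
Let $m(a)$ be its infimum over $\mathcal A_a\times\R$. By density, this is also the infimum over networks.

A \emph{wave} is a pair $(\Phi,s)$ such that $\Phi:\R\to K$ solves \eqref{profile}, $\bP(\pm\infty)=\bU_\pm$ and $\Phi_1(0)=\bar u$. Put
\[
\rho_\pm(\Phi)=\liminf_{z\to\pm\infty}\frac{-\log|\bP(z)-\bU_\pm|}{|z|},\qquad
\rho(\Phi)=\min\{\theta\rho_-(\Phi),\rho_+(\Phi)\},
\]
and let $\rho^*$ be the supremum of $\rho$ over all waves. We assume $\rho^*>0$, which holds in all our applications.

\subsection{Training}
\begin{definition}
A \emph{sequence} consists of $a_n\to\infty$ and $(U_n,s_n)\in\mathcal A_{a_n}\times\R$. Write $\eps_n^2=J_{a_n}(U_n,s_n)$. The sequence
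\begin{itemize}
\item has \emph{rate} $\gamma$ if $\eps_n\le e^{-(\gamma+o(1))a_n}$;
\item is \emph{well trained} if $\eps_n^2\le e^{o(a_n)}m(a_n)$;
\item \emph{converges} to $(\Phi,s)$ if $s_n\to s$ and $\sup_{I_{a_n}}|\bU_n-\bP|\to0$.
\end{itemize}
\end{definition}
These notions do not change if the terms of the loss are given subexponential weights, such as the factor $1/(2a)$ used in parts of \cite{CHS}.

\begin{theorem}[Selection principle]\label{principle}\leavevmode
\begin{enumerate}
\item[(i)] Let $\gamma>0$. A wave $(\Phi,s)$ is the limit of a sequence of rate $\gamma$ if and only if $\rho(\Phi)\ge\gamma$.
\item[(ii)] If a well trained sequence converges to a wave $(\Phi,s)$, then $\rho(\Phi)=\rho^*$.
\item[(iii)] Assume that
\begin{equation}\tag{C}
\text{every sequence of positive rate has a subsequence converging to a wave.}
\end{equation}
Then $\rho^*$ is finite and attained, and $m(a)=e^{-2(\rho^*+o(1))a}$. If all maximizers of $\rho$ have the same speed, the speeds of every well trained sequence converge to it.
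\end{enumerate}
\end{theorem}

\begin{proof}
If $\rho(\Phi)\ge\gamma$, the restrictions of $\Phi$ form a sequence of rate $\gamma$.

Conversely, let a sequence of rate $\gamma$ converge to $(\Phi,s)$. Let $A$ be the linearization at $(\bU_+,s)$ of the first order form of \eqref{profile}. Choose $\gamma'\in(0,\gamma)$ such that $A+\gamma'$ has no eigenvalue on the imaginary axis. The function $Y_n=e^{\gamma'z}(\bU_n-\bU_+)$ satisfies
\[
Y_n'=(A+\gamma'+B_n(z))Y_n+e^{\gamma'z}(0,D^{-1}R_n),
\]
where $|B_n|\le C(|\bU_n-\bU_+|+|s_n-s|)$. Integrate the stable part forward from $T$ and the unstable part backward from $a_n$. With suprema taken over $[T,a_n]$, this gives
\[
\sup|Y_n|\le C\big(|Y_n(T)|+e^{\gamma'a_n}\eps_n+\sup|B_n|\,\sup|Y_n|\big),
\]
where $C$ is independent of $T$ and $n$. By uniform convergence, the last term is absorbed for a fixed large $T$ and all large $n$. Hence $\sup|Y_n|$ stays bounded, and in the limit $\rho_+(\Phi)\ge\gamma'$. The same argument on the left, with the weight $e^{\gamma'|z|/\theta}$, gives $\theta\rho_-(\Phi)\ge\gamma'$ for all but finitely many $\gamma'<\gamma$. Letting $\gamma'\uparrow\gamma$ proves (i).

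Using waves as competitors gives $m(a)\le e^{-2\gamma a}$ for each $\gamma<\rho^*$ and large $a$. So (ii) follows from (i).

Assume (C). A sequence with $\eps_n^2\le m(a_n)+e^{-a_n^2}$ has every rate $\gamma<\rho^*$, so its limit waves attain $\rho^*$. By Gronwall's inequality a nonconstant solution cannot approach an equilibrium faster than exponentially, so $\rho^*<\infty$. By (C) and (i), no sequence has a rate larger than $\rho^*$. This gives the asymptotics of $m(a)$. The last claim follows by applying (C) and (ii) to subsequences.
\end{proof}

\begin{remark}
Very large networks are not needed. Suppose that (C) holds, that $\mathcal G$ is analytic, and that a maximizer $\Phi$ stays in a compact subset of the interior of $K$, as in Corollary \ref{fisher}. The inverse sigmoid of $\Phi$ is then bounded and holomorphic on a strip around $\R$. By Bernstein's theorem, polynomials of degree $O(a^2)$ approximate it in $C^2(I_a)$ to within $e^{-\rho^*a}$. Taking difference quotients in the weight shows that a polynomial of degree $M$ is a $C^2$ limit of networks with $M+1$ neurons (see \cite[Section 3]{Pinkus}). So there are well trained sequences of width $O(a^2)$.
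\end{remark}

From now on we consider systems $U_t=DU_{xx}+F(U)$ with $D$ diagonal and positive, so that $\mathcal G=sU'+F(U)$. We collect the tools for checking (C).

\begin{lemma}\label{bounded}
A sequence of positive rate has bounded speeds.
\end{lemma}
\begin{proof}
Suppose that $s_n\to+\infty$, and drop the index. Let $M(z)=\max_{[-\theta a,z]}|U-U_-|$. Integrating $d_iU_i''+sU_i'=R_i-F_i(U)$ forward from $-\theta a$ gives $|U'(z)|\le C\eps+CM(z)/s$. By Gronwall's inequality, $M(0)\le Ca\eps e^{Ca/s}\to0$. This contradicts $U_1(0)\to\bar u$. If $s_n\to-\infty$, integrate backward from $a$ instead.
\end{proof}

Now suppose only that $\eps_n\to0$ and $s_n\to s$. Extend $U_n$ by cubic interpolation so that it equals $U_\pm$ outside $[-\theta a_n-1,a_n+1]$. The residual is then $O(\eps_n)$ in $L^2(\R)$, and $U_n$ is uniformly bounded in $H^2$ on unit intervals. So every sequence $U_n(z_n+\cdot)$ has a subsequence converging in $C^1_{\rm loc}$ to an entire solution with speed $s$ and values in $K$. We call these solutions \emph{local limits}. We shall use two observations.
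\begin{itemize}
\item[(L1)] If all local limits along $z_n\to\pm\infty$ equal $U_\pm$, then a subsequence converges to a wave.
\item[(L2)] If $\bU_n(z_n)$ tends to a hyperbolic sink of the first order system with speed $s$, then $\bU_n$ tends to that sink uniformly on $[z_n,\infty)$.
\end{itemize}
For (L1), the hypothesis gives $\lim_{T\to\infty}\limsup_n\sup_{\pm z\ge T}|\bU_n-\bU_\pm|=0$, and we combine this with a local limit at $z_n=0$. Property (L2) follows from the variation of constants formula.

\section{Applications to Scalar Monostable Equations}\label{sec3}
Consider $u_t=u_{xx}+f(u)$ with $U_-=1$, $U_+=0$ and $K=[-r,1+r]$, where $r\ge0$. We assume that $f$ is smooth and
\begin{gather*}
f(0)=f(1)=0,\qquad f'(0)=1,\qquad f'(1)=-\beta<0,\\
u(1-u)f(u)>0\quad\text{for }u\in K\setminus\{0,1\}.
\end{gather*}

\subsection{The waves}
For $s>0$ put
\[
\mu=\tfrac12\big(\sqrt{s^2+4\beta}-s\big),\qquad \nu=\mu+s,\qquad
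\lambda_\pm=\tfrac12\operatorname{Re}\big(s\pm\sqrt{s^2-4}\big).
\]
The eigenvalues at the saddle $(1,0)$ are $\mu$ and $-\nu$, and $\mu'(s)<0$. Let $\Phi_s$ be the descending branch of its unstable manifold, normalized to reach $1/2$ for the first time at $z=0$.

The energy $\frac12U'^2+\int_0^Uf$ has derivative $-sU'^2$ along solutions. Hence waves have $s>0$. For $s>0$, every nonconstant entire solution in $K$ is a translate of $\Phi_s$ and tends to $0$.

On the first descent write $-\Phi_s'=p_s(\Phi_s)$. Then $p_s'=s-f/p_s$ and $p_s(1)=0$. Subtracting two such equations gives
\begin{equation}\label{pdiff}
p_s(u)-p_\sigma(u)=(\sigma-s)\int_u^1\exp\Big(-\int_u^v\frac{f}{p_sp_\sigma}\Big)dv .
\end{equation}
So $p_s$ decreases with $s$. In particular the first minimum of $\Phi_s$ increases with $s$, and by the energy it is the lowest value if it lies in $K$. The wave speeds therefore form a set $\{s>0:s\ge c_K\}$ with $c_K\ge0$.

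It is classical \cite{AW} that $\Phi_s>0$ on $\R$ exactly when $s\ge c_*$, where $c_*\ge2$. In that case $\Phi_s$ is decreasing, and $-\Phi_s'/\Phi_s$ tends to $\lambda_-(s)$ if $s>c_*$ and to $\lambda_+(c_*)$ if $s=c_*$. Thus $c_K\le c_*$, with equality if $r=0$. Every wave has $\rho_-=\mu(s)$ and $\lambda_-(s)\le\rho_+\le\lambda_+(s)$.

We need some standard expansions, which hold locally uniformly in $s$. There is a smooth $A(s)>0$ such that, for $z\le0$,
\begin{equation}\label{left}
1-\Phi_s=Ae^{\mu z}+O(e^{2\mu z}),\qquad
\partial_s\bP_s=\big(|\mu'||z|+O(1)\big)(\bP_s-\bU_-).
\end{equation}
For $s>c_*$ and $z\ge0$,
\begin{equation}\label{right}
\partial_s\bP_s=\big(|\lambda_-'|z+O(1)\big)\bP_s .
\end{equation}
The vector relations hold componentwise, and the first formula may be differentiated in $z$. For \eqref{right}, put $y=-\Phi_s'/\Phi_s$. The pair $(\Phi_s,y)$ solves $\Phi'=-y\Phi$, $y'=y^2-sy+f(\Phi)/\Phi$ and tends to the hyperbolic sink $(0,\lambda_-)$. So $y-\lambda_-$ and its $s$-derivative decay exponentially. Similarly, \eqref{left} follows from the smooth dependence of the unstable manifold on $s$.

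If $\Phi_s\to0$, then $\bP_s$ and $\partial_s\bP_s$ are $O(e^{-\gamma z})$ on $z\ge0$ for each $\gamma<\lambda_-(s)$. For $s\le2$ put $\omega=\sqrt{1-s^2/4}$. The function $\psi=e^{sz/2}\Phi_s$ solves $\psi''+\omega^2\psi=e^{sz/2}(\Phi_s-f(\Phi_s))$. Variation of constants from $+\infty$ gives
\begin{equation}\label{osc}
e^{sz/2}\Phi_s(z)=B_0(s)\cos\omega z+B_1(s)\frac{\sin\omega z}{\omega}+O(e^{-sz/4}),\qquad z\ge0 .
\end{equation}
The coefficients are $C^1$ up to $s=2$, because $\cos\omega z$ and $\omega^{-1}\sin\omega z$ are entire in $\omega^2$. The remainder keeps its bound under $\partial_z$, $\partial_s$ and $\partial_z\partial_s$.

\subsection{The selected speed}
\begin{lemma}\label{scalarC}
Let $\eps_n\to0$ and $s_n\to s$. If $s>0$, a subsequence converges to a wave. If $r=0$, or if the rate is positive, then $s>0$. In particular \textup{(C)} holds.
\end{lemma}
\begin{proof}
Let $s>0$, so that the origin is a sink. A local limit at $z_n=0$ takes the value $1/2$, so it is a wave. By (L2), local limits along $z_n\to+\infty$ vanish. A local limit along $z_n\to-\infty$ other than $1$ would tend to $0$, and (L2) would give $U_n(0)\to0$, which is false. So (L1) applies.

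If $s<0$, the origin is a source. Then (L2), applied backward from $a_n$, gives $U_n(0)\to0$, a contradiction.

Let $s=0$. If $r=0$, a local limit at $z_n=0$ is bounded and concave, hence equal to $1/2$, which is impossible. Suppose that the rate is $\gamma>0$. We have $\big||\bU_n|'\big|\le(|s_n|+C|\bU_n|)|\bU_n|+|R_n|$. Going backward from $a_n$, as long as $C|\bU_n|\le\gamma/2$ we get $|\bU_n|\le e^{-(\gamma/2+o(1))a_n}$. So this bound persists up to $z=0$, again a contradiction.
\end{proof}

Let $s_\theta=2\theta\sqrt{\beta/(1+2\theta)}$, the unique solution of $\theta\mu(s)=s/2$.

\begin{theorem}\label{scalar}
Consider a well trained sequence.
\begin{enumerate}
\item[(i)] If $\bar s=\max\{s_\theta,c_K\}\le2$, then $s_n\to\bar s$.
\item[(ii)] If $r=0$, or if $\theta\mu(c_*)\ge\lambda_+(c_*)$, then $s_n\to c_*$.
\end{enumerate}
In particular, if $c_*=2$, then $s_n\to\min\{2,\max\{s_\theta,c_K\}\}$.
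\end{theorem}
\begin{proof}
By Theorem \ref{principle} it suffices to maximize $\rho$.

In (i), $\rho(\Phi_{\bar s})=\theta\mu(\bar s)$. Faster waves have $\rho\le\theta\mu(s)<\theta\mu(\bar s)$. Slower waves exist only if $\bar s=s_\theta$, and they have $\rho\le s/2<\theta\mu(\bar s)$.

In (ii), both exponents of a wave with $s>c_*$ are strictly smaller than those of $\Phi_{c_*}$. If $r=0$, there are no slower waves. In the other case $\rho(\Phi_{c_*})=\lambda_+(c_*)$, while slower waves have $\rho\le\lambda_+(s)<\lambda_+(c_*)$.
\end{proof}

\begin{corollary}\label{fisher}
Let $f(u)=u(1-u)$ and $K=[-1,2]$. Every well trained sequence satisfies
\[
s_n\to\min\Big\{2,\frac{2\theta}{\sqrt{1+2\theta}}\Big\}.
\]
For $\theta=1$ the limit is $2/\sqrt3$, and $m(a)=e^{-(2/\sqrt3+o(1))a}$.
\end{corollary}
\begin{proof}
Here $c_*=2$ and $\beta=1$. Since $\int_0^{-1/2}f=\int_0^1f$, the energy gives $-1/2<\Phi_s<1$ for all $s>0$. So $c_K=0$.
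\end{proof}

Thus the speed found for Fisher's equation depends on where the phase condition is placed, and it can be any number in $(0,2]$.

\subsection{The truncation error}
Consider a sequence with $\eps_n\to0$ that converges to $(\Phi_{s_\infty},s_\infty)$. We drop the index $n$ and write $\Phi=\Phi_s$, $V=U-\Phi$ and $\tau=e^{-\theta\mu(s)a}$. Put
\[
J_-=|\bU(-\theta a)-\bU_-|^2+\int_{-\theta a}^0R^2,\qquad J_+=|\bU(a)|^2+\int_0^aR^2,
\]
\[
Q=1+\nu^2+\frac1{2\mu},\qquad G(s)=\frac{(\mu+\nu)^2A^2\tau^2}{Q}.
\]

\begin{lemma}\label{stability}
For large $n$,
\begin{gather}
\|V\|_{H^2(I_a)}+\tau+|\bP(a)|\le C\eps,\label{st1}\\
|\bV(z)|\le C\big(\eps e^{-\delta z}+J_+^{1/2}\big)\quad\text{for }0\le z\le a,\label{st2}\\
J_-\ge G(s)-Ca\eps^3.\label{st3}
\end{gather}
\end{lemma}
\begin{proof}
Let $L=\partial_z^2+s\partial_z+f'(\Phi)$. Then $LV=R+O(V^2)$ and $\|V\|_\infty\to0$. On $z\le0$ we have
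\[
L=(\partial_z+s+\zeta)(\partial_z-\zeta),\qquad \zeta=\Phi''/\Phi',
\]
where $\zeta$ is bounded and tends to $\mu$ at $-\infty$. Invert the first factor forward from $-\theta a$ and the second backward from $0$. Both kernels decay exponentially, so
\[
\|V\|_{H^2(-\theta a,0)}\le C\big(\|LV\|_{L^2(-\theta a,0)}+|\bV(-\theta a)|+|V(0)|\big).
\]
After absorbing the quadratic term, the right side is at most $C\eta$, where $\eta=\eps+\tau$. On $z\ge0$ the forward propagator of $L$ decays exponentially, and so does that of a uniformly small perturbation of $L$. This proves \eqref{st1} and \eqref{st2} with $\eta$ in place of $\eps$.

Put $W=1-U$, $q=W'+\nu W$ and $g(W)=f(1-W)-\beta W=O(W^2)$. Then $q'-\mu q=g(W)-R$. Let $W_0,q_0$ be the same quantities for $\Phi$. Integration gives
\begin{align*}
q(0)-\tau^{-1}q(-\theta a)&=\int_{-\theta a}^0e^{-\mu z}(g(W)-R)\,dz,\\
q_0(0)-(\mu+\nu)A&=\int_{-\infty}^0e^{-\mu z}g(W_0)\,dz .
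\end{align*}
Subtract, multiply by $\tau$, and use $|g(W)-g(W_0)|\le C\eta(e^{\mu z}+\eta)$. We obtain
\[
(\mu+\nu)A\tau=q(-\theta a)-\int_{-\theta a}^0e^{-\mu(z+\theta a)}R\,dz+O(a\tau\eta+\eta^2).
\]
By the Cauchy--Schwarz inequality, the first two terms on the right sum to at most $(QJ_-)^{1/2}$. The error is $o(\eta)$, so $\tau\le C\eps$. This proves \eqref{st1} and \eqref{st2}. It also gives $G^{1/2}\le J_-^{1/2}+Ca\eps^2$, and \eqref{st3} follows because $G+J_-\le C\eps^2$.
\end{proof}

The minimal front is \emph{pushed} if $c_*>2$. If $c_*=2$, then \eqref{osc} leaves two possibilities. We call the front \emph{pulled} if $B_1(2)>0$, so that its tail is of order $ze^{-z}$. We call it \emph{borderline} if $B_1(2)=0<B_0(2)$.

\begin{theorem}\label{sharp}
Let $K=[0,1]$ and $\eps_n^2\le(1+e^{-a_n})m(a_n)$. Then
\[
c_*-s_n=\begin{cases}
(1+o(1))\,\pi^2/(\rho^*a_n)^2&\text{in the pulled case},\\
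(1+o(1))\,\pi^2/(2\rho^*a_n)^2&\text{in the borderline case},\\
O(e^{-\delta a_n})&\text{in the pushed case}.
\end{cases}
\]
In the first two cases $\rho^*=\min\{\theta(\sqrt{1+\beta}-1),1\}$. For Fisher's equation with $\theta=1$, this gives $2-s_n\sim(3+2\sqrt2)\pi^2/a_n^2$.
\end{theorem}

\begin{proof}
By Theorem \ref{scalar} and Lemma \ref{scalarC}, the sequence converges to $(\Phi_{c_*},c_*)$, and $\eps$ is exponentially small. We write $\ee$ for any quantity that is $O(e^{-\delta a})$. For $\sigma$ near $c_*$, let $Z(\sigma)\in(1,\infty]$ be the first zero of $\Phi_\sigma$, and put
\[
H(\sigma)=\big|\bP_\sigma(\min\{a,Z(\sigma)\})\big| .
\]
Note that, near $c_*$,
\begin{equation}\label{Gmono}
(\log G)'=2\theta|\mu'|a+O(1)\ge ca .
\end{equation}
In Steps 1 and 2 we prove that, uniformly for $\sigma$ near $c_*$,
\begin{equation}\label{key}
G(s)+cH(s)^2\le(1+\ee)G(\sigma)+CH(\sigma)^2 .
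\end{equation}

\emph{Step 1: a lower bound for the loss.}
Let $\ell=\min\{a,Z(s)\}$. If $\ell\ge a-1$, then $H(s)\le C|\bP(a)|\le C(|\bU(a)|+|\bV(a)|)$. Otherwise $\Phi(\ell+t_0)\le-cH(s)$ for a fixed small $t_0>0$, while $U\ge0$. In both cases \eqref{st2} gives
\[
H(s)\le C\big(\eps e^{-\delta\ell}+J_+^{1/2}\big).
\]
Gronwall's inequality gives $H(s)\ge ce^{-C\ell}$, so $\ell\ge ca$. Together with \eqref{st3}, this yields $G(s)+cH(s)^2\le(1+\ee)\eps^2$.

\emph{Step 2: a competitor.}
In this step all coefficients are evaluated at $\sigma$. Let $Y$ solve
\[
Y''+\sigma Y'-\beta Y=e^{-\mu t},\qquad Y(0)=\nu,\quad Y'(0)=1 .
\]
Then $Y>0$ for $t\ge0$, and $e^{-\mu t}(Y'+\nu Y)\to Q$. Hence $Y=Qe^{\mu t}/(\mu+\nu)+y$, where $y$ and its derivatives are $O(e^{-\mu t})$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put
\[
\tilde U(z)=\Phi_\sigma(z)-\alpha\chi(z)y(t),\qquad t=z+\theta a,\qquad \alpha=(\mu+\nu)A\tau/Q .
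\]
For bounded $t$, \eqref{left} gives $1-\tilde U=\alpha Y+O(\alpha^2)$ in $C^1$. For large $t$, $\alpha|y|$ is smaller than $1-\Phi_\sigma$. So $0\le\tilde U\le1$ on $[-\theta a,0]$. The residual there is $-\alpha e^{-\mu t}+O(\alpha^2)$. Therefore the left part of the loss is $\alpha^2Q+O(\alpha^3)=(1+\ee)G(\sigma)$, and the phase term vanishes.

If $Z(\sigma)\le a$, multiply $\tilde U$ by $\chi(z-Z(\sigma))$. In either case we obtain an element of $\mathcal A_a$ whose right part of the loss is at most $CH(\sigma)^2$. This bounds $m(a)$ and proves \eqref{key}. Taking $\sigma=c_*$, we find
\begin{equation}\label{Hsmall}
H(s)\le e^{-(\rho^*+o(1))a}.
\end{equation}

\emph{Step 3: the case $c_*=2$.}
Put $(\varpi,j)=(\pi,1)$ in the pulled case and $(\varpi,j)=(\pi/2,0)$ in the borderline case. As $\sigma\uparrow2$ we have $B_i(\sigma)=B_i(2)+O(\omega^2)$. So the main term of \eqref{osc} is, respectively,
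\[
(B_1(2)+o(1))\,\omega^{-1}\sin(\omega z+O(\omega))\quad\text{or}\quad(B_0(2)+o(1))\cos(\omega z+O(\omega)).
\]
Since $\Phi_\sigma\to\Phi_2>0$ locally uniformly, it follows that
\begin{equation}\label{zero}
Z(\sigma)=\varpi/\omega+O(1),\qquad |\bP_\sigma(Z)|\asymp Z^{j-1}e^{-Z}.
\end{equation}
For fixed $t>0$ let $\sigma_t$ be the speed with $\omega=\varpi/(ta)$. Then $2-\sigma_t\sim\varpi^2/(ta)^2$ and $Z(\sigma_t)=ta+O(1)$. It suffices to show that, for large $n$, $s\ge\sigma_t$ if $t<\rho^*$ and $s\le\sigma_t$ if $t>\rho^*$.

If $s<\sigma_t$ with $t<\rho^*\le1$, then \eqref{zero} gives $H(s)\ge ca^{-1}e^{-ta}$. This contradicts \eqref{Hsmall}.

Suppose that $s>\sigma_t$ with $t>\rho^*$. If $\rho^*<1$, choose $t'\in(\rho^*,\min\{t,1\})$. Then $H(\sigma_{t'})^2\le Ce^{-2t'a}$, while $G(\sigma_{t'})\asymp e^{-2\rho^*a}$. So \eqref{key} gives $G(s)\le(1+\ee)G(\sigma_{t'})$. But \eqref{Gmono} gives $G(s)\ge e^{c/a}G(\sigma_{t'})$, a contradiction.

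If $\rho^*=1$, put $h=a^je^{-a}$. By \eqref{pdiff} and \eqref{osc},
\[
H(s)\ge\Phi_s(a)\ge\Phi_{\sigma_t}(a)\ge ch .
\]
Also $H(\sigma_1)\le Ch/a$, $G(\sigma_1)\le Ch^2$ and $G(s)\ge G(\sigma_1)$. Then \eqref{key} with $\sigma=\sigma_1$ gives $h^2=o(h^2)$, a contradiction.

\emph{Step 4: the pushed case.}
Write $\lambda=\lambda_+(c_*)>1$, $p_*=p_{c_*}$ and $\Delta=|s-c_*|$. Fix $\kappa\in(1/\lambda,1)$. Since $p_*(u)\sim\lambda u$ and $c_*>2$, there is $u_0\in(0,1/2)$ such that, for $0<u\le u_0$ and $s$ near $c_*$,
\[
p_*(u)>u,\qquad f(u)\le\kappa p_*(u),\qquad s-f(u)/u>1 .
\]
Keeping only $v\in[u_0,1/2]$ in \eqref{pdiff}, we get
\begin{equation}\label{split}
|p_s(u)-p_*(u)|\ge c_0\Delta u^\kappa\quad\text{if }p_s(w)\ge w\text{ for all }w\in[u,u_0].
\end{equation}

Let $s<c_*$. Then $p_s>p_*$, so \eqref{split} applies on all of $(0,u_0]$. At $u_1=(c_0\Delta/(2c_*))^{1/(1-\kappa)}$ it gives $p_s(u_1)\ge2c_*u_1$. Since $p_s'\le c_*$, we have $p_s\ge c_*u_1$ on $[0,u_1]$. Hence $H(s)\ge u_1$, and \eqref{Hsmall} gives $\Delta=\ee$.

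Let $s>c_*$ and $\theta\mu(c_*)<\lambda$. Then $H(c_*)^2=\ee\,G(c_*)$. So \eqref{key} with $\sigma=c_*$ and \eqref{Gmono} give $\Delta=\ee$.

Finally, let $s>c_*$ and $\theta\mu(c_*)\ge\lambda$, so that $\rho^*=\lambda>1$. We have $p_s(u_0)>u_0$, and $p_s(u)/u\to\lambda_-(s)<1$ as $u\to0$. Let $u_1$ be the largest point below $u_0$ with $p_s(u_1)=u_1$. By \eqref{split}, $c_0\Delta u_1^\kappa\le Cu_1$, so $u_1\ge c\Delta^{1/(1-\kappa)}$. At any point of $(0,u_0]$ where $p_s(u)=u$ we have $p_s'>1$. Hence $p_s(u)\le u$ on $(0,u_1]$, and $H(s)\ge\Phi_s(a)\ge u_1e^{-a}$. Again \eqref{Hsmall} gives $\Delta=\ee$.
\end{proof}

\subsection{Stationary points}
A descent method need not reach a global minimum. Call $(U,s)$ \emph{stationary} if the derivative of $J_a$ is nonnegative in every direction $(\dot U,\dot s)$ such that $U+t\dot U\in\mathcal A_a$ for small $t>0$. Local minimizers are stationary.

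\begin{theorem}\label{stationary}
Consider a sequence of stationary points with $\eps_n\to0$ and $s_n\to s_\infty\in\R$.
\begin{enumerate}
\item[(i)] We have $s_\infty\le c_*$. If $K=[0,1]$, then $s_\infty=c_*$.
\item[(ii)] For Fisher's equation with $K=[-1,2]$ and $\theta=1$, if $s_\infty\ge1$, then $s_\infty=2/\sqrt3$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $K=[0,1]$, Lemma \ref{scalarC} gives $s_\infty\ge c_*$. So we must exclude three cases: (a) $s_\infty>c_*$ and, in the setting of (ii), (b) $2/\sqrt3<s_\infty\le2$ and (c) $1\le s_\infty<2/\sqrt3$.

In each case $\Phi_{s_\infty}$ takes the value $1/2$ only once. For (a) this follows from monotonicity. For (b) and (c), the equation gives $-\Phi'\le\max f/s_\infty\le1/4$ on the first descent. So the energy at the first zero is at most $1/32<1/12=\int_0^{1/2}f$. Thus Lemmas \ref{scalarC} and \ref{stability} apply, and we use the notation of the latter.

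Write $J_a=\|E\|^2$, where $E(U,s)\in L^2(I_a)\times\R^5$ collects the residual, the two boundary errors and the phase error. The direction $(-V,0)$ is admissible. By \eqref{st1}, the derivative of $E$ along it is $E(\Phi,s)-E(U,s)+O(\eps^2)$. Stationarity gives $\eps^2\le\eps\|E(\Phi,s)\|+C\eps^3$, and so
\begin{equation}\label{auto}
\eps\asymp\tau+|\bP(a)| .
\end{equation}
In particular $\eps$ is positive and exponentially small.

Since $L\partial_s\Phi=-\Phi'$, the derivative of $R$ along $(\partial_s\Phi,1)$ is
\begin{equation}\label{family}
V'+(f'(U)-f'(\Phi))\partial_s\Phi=O(\eps)\quad\text{in }L^2 .
\end{equation}

\emph{Case (a).} Let $k$ be the affine function with
\[
k(-\theta a)=\theta a|\mu'|+C_0,\qquad k(a)=a|\lambda_-'|+C_0,
\]
where $C_0$ bounds the $O(1)$ terms in \eqref{left} and \eqref{right}. Then $ca\le k\le Ca$ on $I_a$, and $k'=O(1)$. Consider the direction
\begin{equation}\label{direction}
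(\dot U,\dot s)=(-\partial_s\Phi-kV,\,-1).
\end{equation}
We have $|\partial_s\Phi|\le k\min\{\Phi,1-\Phi\}$ on $I_a$, so $\Phi-\partial_s\Phi/k$ takes values in $[0,1]$. The direction is admissible, because
\[
U+t\dot U=(1-tk)U+tk(\Phi-\partial_s\Phi/k).
\]
By \eqref{family} and $LV=R+O(V^2)$, the derivative of $R$ is $-kR+O(\eps+a\eps^2)$ in $L^2$. The derivative of the phase error is $-k(0)V(0)$. By \eqref{right} and \eqref{st1}, the derivative of $\bU(a)$ is
\[
-k(a)\bU(a)+\big(k(a)\bP(a)-\partial_s\bP(a)\big)+O(\eps)=-k(a)\bU(a)+O(\eps).
\]
The left end point is treated in the same way, using \eqref{left}. Hence the derivative of $J_a$ is at most $(-2ca+C)\eps^2<0$, a contradiction.

\emph{Case (b).} Here $U$ lies in the interior of $K$, so every direction is admissible. Since $\mu(s_\infty)<s_\infty/2$, both $\bP(a)$ and $\partial_s\bP(a)$ are exponentially smaller than $\tau$. The previous computation therefore applies to \eqref{direction} with the constant $k=a|\mu'|$.

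\emph{Case (c).} Again every direction is admissible. Now $\tau$ is exponentially smaller than $h=|\bP(a)|\asymp e^{-sa/2}$, and $\eps\asymp h$ by \eqref{auto}. Along a subsequence, $\bP(a)/h\to\xi$, and $V(a+\cdot)/h$ converges weakly in $H^2$ on bounded intervals to some $Y\in H^2(-\infty,0)$. Variations supported near $a$ show that $Y$ is a critical point, hence a minimizer, of the convex functional
\begin{multline*}
\int_{-\infty}^0(Y''+s_\infty Y'+Y)^2+|\xi+\mathbf Y(0)|^2\\
=\int_{-\infty}^0(Y''-s_\infty Y'+Y)^2+2s_\infty|\mathbf Y(0)|^2+|\xi+\mathbf Y(0)|^2 .
\end{multline*}
The last integral can be made zero for any value of $\mathbf Y(0)$. So $\mathbf Y(0)=-\xi/(1+2s_\infty)$, that is,
\[
\bU(a)=\frac{2s_\infty}{1+2s_\infty}\bP(a)+o(h).
\]
Stationarity along $\pm(\partial_s\Phi,1)$ and \eqref{family} give $\bU(a)\cdot\partial_s\bP(a)=O(h^2)$. Since $|\partial_s\bP(a)|\le Cah$, we conclude that $\partial_s\log|\bP(a)|^2=o(a)$.

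On the other hand, \eqref{osc} gives
\[
|\bP(a)|^2=B(s)e^{-sa}\big(1+\tfrac s2\cos\varphi+O(e^{-\delta a})\big),\qquad \varphi=2\omega a+\varphi_0(s),
\]
with $B>0$, and this may be differentiated in $s$. We have $\omega'=-s/(4\omega)$ and $|\sin\varphi|/(1+\frac s2\cos\varphi)\le1/\omega$. Since $s^2<4/3$,
\[
\partial_s\log|\bP(a)|^2\le-a\Big(1-\frac{s^2}{4-s^2}\Big)+O(1)\le-\frac a2+O(1).
\]
This is a contradiction.
\end{proof}

\section{Applications to Cooperative Systems}\label{sec4}
Let $K=[0,1]^N$, $U_-=\one=(1,\dots,1)$ and $U_+=0$. Assume that $\partial_jF_i\ge0$ on $K$ for $i\ne j$, so that the parabolic comparison principle holds in $K$. For an irreducible matrix $M$ with nonnegative off-diagonal entries, let $\Lambda(M)$ be its Perron eigenvalue.

We call the system \emph{irreducible monostable} if $0$ and $\one$ are the only zeros of $F$ in $K$, the matrices $F'(0)$ and $F'(\one)$ are irreducible, and $\Lambda(F'(0))>0>\Lambda(F'(\one))$.

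To cover the next section as well, we distinguish a group $u$ of components of $U$ that includes $U_1$. In this section $u=U$. We use the following spreading property.
\begin{itemize}
\item[(S)] There is $c_*>0$ such that waves exist for all $s\ge c_*$. For each $c<c_*$, every solution of the parabolic system with continuous data in $K$ and $u(0,\cdot)\not\equiv0$ tends to $\one$ uniformly on $|x|\le ct$.
\end{itemize}
For irreducible monostable systems this follows from \cite{LWL,LiangZhao}. There the data are required to exceed a strictly positive vector on a sufficiently long interval. This restriction is removed in the usual way. Let $e$ be the Perron vector of $F'(0)$. For small $\eta$ and large $\ell$, the central arch of $\eta e\cos(x/\ell)$ is a subsolution, and any nonzero solution exceeds such an arch at time $1$. The solution starting from the arch increases to a positive steady state, which is at least $\eta e$ everywhere by sliding the arch. So the original solution eventually exceeds $\eta e/2$ on any given interval.

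\subsection{Compactness and decay rates}
\begin{lemma}\label{coopC}
Assume \textup{(S)}, and let $\eps_n\to0$ and $s_n\to s$. Then $s\ge c_*$. Local limits along $z_n\to-\infty$ equal $\one$, and those along $z_n\to+\infty$ have $u\equiv0$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a local limit at $z_n=0$. If $|s|<c_*$, apply (S) to $\Phi(x-st)$ along $x=st$. This gives $\Phi(0)=\one$, whereas $\Phi_1(0)=1/2$. So $|s|\ge c_*$.

Let $s>0$, fix $\eta\in(0,1/4)$, and use the maximum norm. Entire solutions in $K$ with speed $s$ are uniformly Lipschitz. So one with $|u(0)|\ge\eta$ lies above one of finitely many fixed bumps. By comparison and (S) at $x=0$, it is within $\eta/2$ of $\one$ on $(-\infty,-T]$, where $T>0$ depends only on $\eta$ and $s$. Taking local limits, we deduce that for large $n$ and every $z_0$,
\[
|u_n(z_0)|\ge\eta\quad\Longrightarrow\quad|U_n-\one|\le\eta\ \text{ on }[z_0-2T,z_0-T].
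\]
By iteration the conclusion holds on $(-\infty,z_0-T]$. Taking $z_0=0$ proves the claim on the left. Since $U_{n,1}(0)\to1/2$, the hypothesis must fail for all $z_0\ge T$. This proves the claim on the right.

If $s<0$, the mirror argument shows that $U_n$ is close to $\one$ on $[T,\infty)$, which is false.
\end{proof}

\begin{lemma}\label{perron}
Let $\Psi\ge0$, $\Psi\not\equiv0$, solve $D\Psi''+\sigma\Psi'+M(z)\Psi=0$ on $[0,\infty)$. Suppose that $M(z)$ is continuous and tends to an irreducible matrix $M$ with nonnegative off-diagonal entries. Then there is $\lambda\in\R$ such that $|(\Psi,\Psi')|$ and every $\Psi_i$ are of the form $e^{-(\lambda+o(1))z}$, and
\[
\Lambda(\lambda^2D+M)=\sigma\lambda .
\]
\end{lemma}
\begin{proof}
By Perron's theorem \cite[Chapter X]{Hartman}, each nonzero solution $X$ of an asymptotically constant linear system has a finite limit of $z^{-1}\log|X(z)|$. Call this limit $-\lambda$ for $X=(\Psi,\Psi')$.

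Any limit of $\Psi(z_n+\cdot)/|X(z_n)|$ with $z_n\to\infty$ is a nonzero, nonnegative entire solution of the limiting system. By the strong maximum principle and irreducibility, all its components are positive. Hence $\Psi_i\ge c|X|$ for large $z$.

Fix $\eta\in(0,1)$. Multiply the equation by $\phi(z)=e^{\lambda z}/\cosh(\eta(z-z_0))$ and integrate by parts. We have $\phi'/\phi=\lambda+O(\eta)$ and $\phi''/\phi=\lambda^2+O(\eta)$. The vector $w=\int_0^\infty\phi\Psi$ is nonnegative, and $|w|\ge e^{-o(z_0)}$. The boundary terms and the integrals over a fixed bounded interval are $O(e^{-\eta z_0})$. So for large $z_0$,
\[
(\lambda^2D-\sigma\lambda+M)\,w/|w|=O(\eta).
\]
Letting $\eta\to0$ gives a nonnegative eigenvector of $\lambda^2D+M$ with eigenvalue $\sigma\lambda$. This must be the Perron eigenvalue.
\end{proof}

We say that a positive function has \emph{exponent} $\lambda$ at $\pm\infty$ if it is of the form $e^{-(\lambda+o(1))|z|}$ there.

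\begin{lemma}\label{order}
Let $(\Phi,s)$ and $(\Psi,\sigma)$ be waves. Suppose that, for each $i$, $\Phi_i$ has a larger exponent than $\Psi_i$ at $+\infty$, and $1-\Phi_i$ has a smaller exponent than $1-\Psi_i$ at $-\infty$, both strictly. Then $s\le\sigma$.
\end{lemma}
\begin{proof}
By the strong maximum principle, all components lie strictly between $0$ and $1$. For each $i$ there is $\gamma>0$ with $\Phi_i\le Ce^{-\gamma z}$ and $\Psi_i\ge ce^{-\gamma z}$ on $z\ge0$. So for large $T$ we have $\Phi(z)\le\Psi(z-T)$ on $z\ge T$. The other hypothesis gives the same inequality on $z\le0$.

On $[0,T/2]$, $\Psi(z-T)$ is close to $\one$ and $\sup_{z\ge0}\Phi_i<1$. On $[T/2,T]$, $\Phi$ is close to $0$ and $\inf_{z\le0}\Psi_i>0$. Hence the inequality holds on $\R$. By comparison, $\Phi(x-st)\le\Psi(x-\sigma t-T)$ for all $t\ge0$, which forces $s\le\sigma$.
\end{proof}

\subsection{The selected speed}
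\begin{theorem}\label{coop}
For an irreducible monostable system with $K=[0,1]^N$ and any $\theta>0$, every well trained sequence satisfies $s_n\to c_*$. Each of its subsequences has a further subsequence converging to a wave of minimal speed.
\end{theorem}
\begin{proof}
Lemmas \ref{bounded} and \ref{coopC} and (L1) give (C). They also show that all waves have $s\ge c_*$.

For a wave $(\Phi,s)$, apply Lemma \ref{perron} to $\Phi(z)$ and to $\one-\Phi(-z)$. At each end all components have the same exponent $\rho_\pm\ge0$, and
\[
\Lambda(\rho_+^2D+F'(0))=s\rho_+,\qquad \Lambda(\rho_-^2D+F'(\one))+s\rho_-=0 .
\]
The first relation shows that $\rho_+$ is positive and determines $s$. In the second, the left side increases with $\rho_-\ge0$ and is negative at $0$. So $\rho_-$ is a positive, strictly decreasing function of $s$.

Let $\Psi$ be a wave with speed $c_*$, and let $s>c_*$. Then $\rho_-(\Phi)<\rho_-(\Psi)$. Lemma \ref{order} excludes $\rho_+(\Phi)>\rho_+(\Psi)$, and equality is impossible since the speeds differ. Hence $\rho(\Phi)<\rho(\Psi)$, and Theorem \ref{principle} applies.
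\end{proof}

\section{Applications to the Monostable Competition Model}\label{sec5}
Consider the Lotka--Volterra system
\[
u_t=u_{xx}+u(1-u-kv),\qquad v_t=dv_{xx}+bv(1-v-hu),
\]
with $b,d>0$. The paper \cite{CHS} treats the bistable case. Here we take $0<k<1<h$, so that $(1,0)$ invades the unstable state $(0,1)$, and we use $K=[0,1]^2$.

The change of variable $w=1-v$ preserves the loss and makes the system cooperative, with $U=(u,w)$, $U_-=\one$ and $U_+=0$. Property (S) holds with the first component as $u$, and $2\sqrt{1-k}\le c_*\le2$; see \cite{Kanon,LLW,LWL} and the summary in \cite[Section 1]{GL}. However, the linearizations are reducible and $K$ contains a third equilibrium.

\subsection{Decay rates}
Define
\begin{gather*}
\lambda_u^\pm(s)=\frac{s\pm\sqrt{s^2-4(1-k)}}2,\qquad
\lambda_v(s)=\frac{s+\sqrt{s^2+4bd}}{2d},\\
\mu_u(s)=\frac{\sqrt{s^2+4}-s}2,\qquad
\mu_v(s)=\frac{\sqrt{s^2+4bd(h-1)}-s}{2d}.
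\end{gather*}
The functions $\lambda_u^+$ and $\lambda_v$ are strictly increasing. The other three decrease strictly to zero.

\begin{lemma}\label{LVrates}
Every wave has $\rho_-=\min\{\mu_u,\mu_v\}$ and $\rho_+=\min\{\lambda,\lambda_v\}$, where $\lambda\in\{\lambda_u^-,\lambda_u^+\}$. If $s>c_*$, then $\lambda=\lambda_u^-$.
\end{lemma}
\begin{proof}
By Lemma \ref{perron} with $N=1$, $u$ has an exponent $\lambda\in\{\lambda_u^\pm\}$ at $+\infty$, and $v$ has exponent $\mu_v$ at $-\infty$. Near $+\infty$,
\[
dw''+sw'-bvw=-bhuv,\qquad v\to1 .
\]
For large $z$, a large multiple of $e^{-\gamma z}$ is a supersolution if $0<\gamma<\min\{\lambda,\lambda_v\}$. A small multiple is a subsolution if $\gamma>\min\{\lambda,\lambda_v\}$. By the maximum principle, $w$ has exponent $\min\{\lambda,\lambda_v\}$.

In the same way, $p=1-u$ solves $p''+sp'-up=-kuv$ and has exponent $\min\{\mu_u,\mu_v\}$ at $-\infty$. Interior estimates give the corresponding upper bounds for the derivatives.

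Finally, if $s>c_*$ and $\lambda=\lambda_u^+(s)$, then this wave and a wave of speed $c_*$ satisfy the hypotheses of Lemma \ref{order}. This is impossible.
\end{proof}

\subsection{The selected speed}
\begin{theorem}\label{LV}
Let $g=\min\{\theta\mu_u,\theta\mu_v,\lambda_u^-\}$. Every well trained sequence satisfies
\[
s_n\to\hat s:=\min\{s\ge c_*:\lambda_v(s)\ge g(s)\}.
\]
Thus the minimal speed is selected if and only if $\lambda_v(c_*)\ge g(c_*)$. This holds whenever $d\le2+b/(1-k)$. On the other hand, if $\theta=1$ and $h>2$, then $\hat s\to\infty$ as $d\to\infty$, although $c_*\le2$.
\end{theorem}
\begin{proof}
We first check (C). By Lemmas \ref{bounded} and \ref{coopC}, we may assume $s_n\to s\ge c_*$, and a local limit along $z_n\to+\infty$ has $u\equiv0$. Its $v$ component solves $dv''+sv'+bv(1-v)=0$ with values in $[0,1]$. So either $v\equiv1$, or $(v,v')\to0$ at $+\infty$. The equilibrium $(u,v)=(0,0)$ is a hyperbolic sink of the four-dimensional system. By (L2), the second alternative contradicts $v_n(a_n)\to1$. Hence (L1) gives (C).

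By Lemma \ref{LVrates}, $\rho=\min\{g,\lambda_v\}$ for $s>c_*$, while $\min\{g,\lambda_v\}\le\rho\le\lambda_v$ at $s=c_*$. If $\lambda_v(c_*)\ge g(c_*)$, then minimal waves have $\rho\ge g(c_*)>g(s)$ for all $s>c_*$. Otherwise $\rho=\min\{g,\lambda_v\}$ at $c_*$ too, and this function has a unique maximum, at the point where $g=\lambda_v$. In both cases Theorem \ref{principle} gives $s_n\to\hat s$.

If $d\le2+b/(1-k)$, then
\[
\lambda_v(c_*)\ge\lambda_v(2\sqrt{1-k})\ge\sqrt{1-k}\ge\lambda_u^-(c_*).
\]
For fixed $s>2$ and $d\to\infty$ we have $\lambda_v\sim\sqrt{b/d}$ and $\mu_v\sim\sqrt{b(h-1)/d}$, while $\mu_u$ and $\lambda_u^-$ do not depend on $d$. If $\theta=1$ and $h>2$, then eventually $\lambda_v(s)<g(s)$, so $\hat s>s$.
\end{proof}

For example, take $\theta=1$ and $(b,h,k,d)=(1,4,1/2,49)$. At $s=17/\sqrt{32}$ we have $\lambda_v=\lambda_u^-=1/\sqrt{32}<\min\{\mu_u,\mu_v\}$. So $\hat s=17/\sqrt{32}>3$.

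\begin{remark}
A vanishing penalty restores the minimal speed. Suppose that $(U_n,s_n)$ minimizes $J_{a_n}+s^2/a_n$ up to an error $o(1/a_n)$. Comparison with a minimal wave gives $\eps_n\to0$ and $\limsup s_n^2\le c_*^2$. Lemma \ref{coopC} then gives $s_n\to c_*$, for all parameters.
\end{remark}

\section{Conclusion and future work}\label{sec6}
When waves are not unique, the residual loss prefers the most localized one. This may be the minimal wave, a slower wave that changes sign, or a faster positive wave. The output range and the position of the phase condition therefore affect the limiting speed, and an exponentially small loss does not certify that $c_*$ has been found.

Our results concern the integral loss, its near-minimizers and its stationary points in function space. They do not describe the path of a particular optimizer in weight space. On very long intervals $m(a)$ is also below floating point accuracy. If training only reaches a rate $\gamma<\rho^*$, Theorem \ref{principle}(i) shows that every wave with $\rho\ge\gamma$ remains a possible limit. Which of these a stochastic optimizer returns is open, as is the extension of Theorems \ref{sharp} and \ref{stationary} to systems.

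\end{document}
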